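# Unbiased estimation of prediction error after optimizing the ridge parameter in multivariate ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider normal multivariate ridge regression with $n$ observations, $k$ linearly independent regressors and $p$ responses, where $n-k-p-2>0$. The ridge parameter minimizes the generalized $C_p$ ($GC_p$) criterion with a fixed penalty parameter, and it may jump as the data vary. We ask whether the error of the optimized predictor can be estimated without bias. The standardized predicted mean squared error (PMSE) has an unbiased estimator if and only if the eigenvalues of $X'X$ satisfy $2\sum d_j^2\le 3d_{\min}\sum d_j$. When this condition fails, the formula used to select the penalty parameter understates the PMSE, by an amount that is unbounded over designs and parameters. In contrast, the unstandardized prediction error matrix has a uniformly minimum variance unbiased (UMVU) estimator for every design. We give it in closed form when $p=1$. It is essential that the criterion uses an estimated covariance matrix: with a known one in its place, the eigenvalue condition is again necessary.

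*2020 Mathematics Subject Classification.* Primary 62J07; Secondary 62H12, 62F10.

*Key words and phrases.* Excess optimism; Generalized $C_p$ criterion; Ridge regression; Stein–Haff identity; Unbiased risk estimator.

## 1. Introduction

Let $Y$ be an $n\times p$ matrix of responses, and let $X$ be a non-stochastic $n\times k$ matrix of rank $k$ with $X'1_n=0_k$. Throughout, we assume that
$$Y\sim N_{n\times p}(1_n\mu'+X\Xi,\ \Sigma\otimes I_n),\qquad n-k-p-2>0,$$
where $\mu$, $\Xi$ and the positive definite matrix $\Sigma$ are unknown. Put $\nu=n-k-1$ and $m=\nu-p-1\ge1$.

The ridge predictor (Hoerl and Kennard, 1970; Brown and Zidek, 1980) is $\hat Y_\theta=1_n\hat\mu'+XM_\theta^{-1}X'Y$, where $\hat\mu=Y'1_n/n$ and $M_\theta=X'X+\theta I_k$. Write $W_\theta=(Y-\hat Y_\theta)'(Y-\hat Y_\theta)$ and $S=W_0/\nu$. Nagai (2013) proposed choosing $\theta\in[0,\infty]$ as the minimizer $\hat\theta=\hat\theta(\lambda)$ of
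$$GC_p(\theta,\lambda)=\lambda\,\mathrm{tr}(W_\theta S^{-1})+2p\,\mathrm{tr}(M_\theta^{-1}M_0).\tag{1}$$
We fix $0<\lambda<\infty$. The values $\lambda=1$ and $\lambda=c_M=m/\nu$ give the $C_p$ and $MC_p$ criteria of Yanagihara and Satoh (2010).

For a predictor $\hat Y$ and an independent copy $U$ of $Y$, define the prediction error matrix and the PMSE by
$$P=E[(U-\hat Y)'(U-\hat Y)],\qquad \mathrm{PMSE}=\mathrm{tr}(P\Sigma^{-1}).\tag{2}$$
For fixed $\theta$, the $MC_p$ criterion is unbiased for the PMSE up to a known constant. Nagai (2013) pointed out that $\lambda$ should be judged by the PMSE *after* $\theta$ has been optimized. He derived an expression for this PMSE from the identity of Stein (1981), and selected $\lambda$ by minimizing estimates of it, in the manner of Shen and Ye (2002). This raises a question. Does the error of $\hat Y_{\hat\theta}$ have an unbiased estimator at all?

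The obstacle is that $\hat\theta$ can jump between local minima of (1). Tibshirani and Rosset (2019) computed the divergence of the tuned ridge predictor for known variance, and left the treatment of discontinuities open. Tibshirani (2015) and Mikkelsen and Hansen (2018) expressed the effect of jumps through boundary terms that depend on the unknown mean. The latter authors estimated these terms approximately by smoothing jumps along a lasso path. Tian (2020) and Oliveira, Lei and Tibshirani (2021) obtained exact unbiasedness for discontinuous rules, but for a problem with added noise. With an unknown scalar variance, UMVU risk estimators are known for continuous spherically symmetric shrinkage rules; see Efron and Morris (1976), Hara (2007) and the references there. Their device of integrating over the residual sum of squares is the starting point of our closed form.

The answer depends on which quantity in (2) is estimated. Let $d_1\le\dots\le d_k$ be the eigenvalues of $M_0$, and consider the condition
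$$2\,\mathrm{tr}(M_0^2)\le 3d_1\,\mathrm{tr}(M_0).\tag{3}$$

- **The PMSE** has an unbiased estimator if and only if (3) holds. The same condition is necessary and sufficient for the expression in Nagai (2013, Theorem 3) to be exact.
- **The matrix $P$** has a UMVU estimator for every design. This extends to all monotone shrinkage rules. When $p\ge k+2$, it also extends to rules that select $\lambda$ from the data, such as Nagai's.
- **For $p=1$**, the UMVU estimator is an explicit integral along the path $\ell\mapsto\hat\theta(\ell)$, $\ell\ge\lambda$. Thus the family of criteria supplies exactly the information needed to assess one of its members.

Section 2 determines when $\hat\theta$ is continuous. Section 3 states the results on unbiased estimation, and Section 4 gives examples. The proofs are collected in the Appendix.

## 2. Continuity of the optimized ridge parameter

Let $Q$ be orthogonal with $Q'M_0Q=D=\mathrm{diag}(d_1,\dots,d_k)$, and put
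$$z_0=\sqrt n\,\hat\mu,\qquad Z=(z_1,\dots,z_k)'=D^{-1/2}Q'X'Y,\qquad W=W_0 .$$
Then $z_j\sim N_p(\zeta_j,\Sigma)$, with unrestricted means $\zeta_j$, and $W\sim W_p(\nu,\Sigma)$. These variables are independent and form a complete sufficient statistic. For $j=1,\dots,k$, let
$$t_j=z_j'S^{-1}z_j,\qquad s_j(\theta)=\frac{\theta}{d_j+\theta}.$$
Up to terms free of $\theta$, the criterion (1) equals
$$G(\theta)=\sum_{j=1}^k\{\lambda t_js_j^2(\theta)-2ps_j(\theta)\}.\tag{4}$$
In case of ties, $\hat\theta$ is the smallest minimizer. We regard $\hat\theta$ and $\hat s_j=s_j(\hat\theta)$ as functions of $t=(t_1,\dots,t_k)$. Dots denote derivatives in $\theta$.

**Lemma 1.** *The function $\hat\theta$ is nonincreasing in each $t_j$.*

Indeed, increasing $t_j$ adds a strictly increasing function of $\theta$ to (4). The following theorem is proved in Appendix A.1.

**Theorem 1.** *If (3) holds, then (4) has a unique minimizer for every $t$, and $\hat\theta$ is a continuous map into $[0,\infty]$. If (3) fails, there is a $\delta>0$ such that $t_1\mapsto\hat\theta$ has a jump in $(0,\infty)$ whenever $t_2,\dots,t_k<\delta$.*

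## 3. Unbiased estimation of the prediction error

An estimator is called unbiased if it is integrable and has the required mean at every parameter value.

### 3.1. The PMSE

Put $V=X'YS^{-1}Y'X$, and define
$$B(\theta)=\frac{2\lambda\theta\,\mathrm{tr}(VM_\theta^{-5}M_0)}{\ddot G(\theta)},\qquad B_1(\theta)=\frac{2\lambda\theta^2\,\mathrm{tr}\{(VM_\theta^{-3})^2\}}{\nu\,\ddot G(\theta)},$$
with $B(\infty)=B_1(\infty)=0$. Nagai's expression for the PMSE of $\hat Y_{\hat\theta}$ is
$$N=E\big[\mathrm{tr}(W_{\hat\theta}\Sigma^{-1})+2p\{\mathrm{tr}(M_{\hat\theta}^{-1}M_0)+1\}+4B(\hat\theta)\big].\tag{5}$$

**Theorem 2.** *For the predictor $\hat Y_{\hat\theta}$, the following statements hold.*

1. *If (3) holds, then $\mathrm{PMSE}=N$, and an unbiased estimator of the PMSE is*
$$GC_p(\hat\theta,c_M)+4B(\hat\theta)+4B_1(\hat\theta)+p(p+3).\tag{6}$$
2. *If (3) fails, then $\mathrm{PMSE}>N$ at every parameter value, and the PMSE has no unbiased estimator.*
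3. *Suppose instead that $\Sigma$ is known and replaces $S$ in (1). If (3) fails, then neither the PMSE nor $P$ has an unbiased estimator.*

The first two terms of (6) form Nagai's criterion $MC_p^{\#}$. Under (3), the term $4B_1$ completes its bias correction. When (3) fails, the error in (5) can be large.

**Theorem 3.** *Fix $p$ and $\lambda$. Let $d_1=1$, $d_2=\dots=d_k=k^2$, $n=2k+p+3$ and $\Sigma=I_p$. Then $\sup_\Xi(\mathrm{PMSE}-N)\to\infty$ as $k\to\infty$.*

The proofs are given in Appendices A.2 and A.3.

### 3.2. The prediction error matrix

For Borel functions $\hat s_1,\dots,\hat s_k:(0,\infty)^k\to[0,1]$, consider the predictor
$$\hat Y=1_n\hat\mu'+XQD^{-1/2}\,\mathrm{diag}\{1-\hat s_1(t),\dots,1-\hat s_k(t)\}\,Z.\tag{7}$$
The optimized ridge predictor has this form. Let $|\cdot|$ denote the Frobenius norm.

**Theorem 4.** *Suppose that either*

*(a) each $\hat s_j$ is nonincreasing in each argument, or*

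*(b) $p\ge k+2$.*

*Then the matrix $P$ of (7) has an entrywise UMVU estimator $\hat P$, whose variance is finite at every parameter value. In particular, this holds for $\hat Y_{\hat\theta}$ under every design. For that predictor,*
$$E\big|\Sigma^{-1/2}(\hat P-P)\Sigma^{-1/2}\big|^2\le Kn,\tag{8}$$
*where $K$ depends only on $k$, $p$ and $\lambda$.*

No continuity is assumed. Case (a) also covers the minimization of (1) over a grid. Case (b) covers Methods 1–6 of Nagai (2013), since they depend on the data only through $t$. There is no conflict with Theorem 2, because $\mathrm{tr}(\hat P\Sigma^{-1})$ is not a statistic.

The proof is in Appendix A.4. It combines the Hilbert space criterion of Barankin (1949) with an energy identity of the kind used for symmetric hyperbolic systems (Friedrichs, 1954). Monotonicity gives the jumps a favorable sign in that identity.

Since $P-n\Sigma$ is positive semidefinite, (8) gives a relative error of order $n^{-1/2}$, uniformly in the design and the parameters. We do not claim that $\hat P$ is precise enough to compare nearby values of $\lambda$. For $p\ge2$, we prove existence but give no closed form.

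### 3.3. A closed form for a single response

Let $p=1$. For $0<\theta<\infty$, let
$$\Lambda(\theta)=\sup\{\ell>0:\hat\theta(\ell)>\theta\}$$
be the penalty parameter at which the path passes $\theta$. Let $a\le\theta\le b$ be the smallest and largest minimizers of $GC_p(\cdot,\Lambda(\theta))$. Define weights $\pi_j(\theta)$, with sum one, by
$$\pi_j(\theta)\propto\begin{cases}t_j\{s_j^2(b)-s_j^2(a)\},&a<b,\\ t_js_j(\theta)\dot s_j(\theta),&a=b.\end{cases}$$

**Theorem 5.** *If $p=1$, then for every design the UMVU estimator of $P$ for $\hat Y_{\hat\theta}$ is*
$$\hat P=W_{\hat\theta}+2S\left[\mathrm{tr}(M_{\hat\theta}^{-1}M_0)+1+\int_0^{\hat\theta}\Big\{\frac{\lambda}{\Lambda(\theta)}\Big\}^{\nu/2}\sum_{j=1}^k\frac{\{1+\nu\pi_j(\theta)\}d_j}{(d_j+\theta)^2}\,d\theta\right].\tag{9}$$

Without the integral, (9) is the usual $C_p$ estimate. The integral is positive and accounts exactly for the optimization, jumps included. It requires no resampling and no bandwidth. The proof is in Appendix A.5.

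## 4. Examples

**Designs.** Condition (3) holds whenever $d_k/d_1\le3/2$. For two standardized regressors with correlation $\rho$, it is equivalent to $|\rho|\le(\sqrt{17}-3)/4\approx0.281$.

The experiments of Nagai (2013) use the population correlation matrices $(\rho^{|i-j|})$ with $k\ge5$ and $\rho=0.2$ or $0.95$. All these matrices violate (3). For $\rho=0.2$, the Rayleigh quotient at $(1,-2,2,-2,1,0,\dots,0)'$ gives $d_1<0.7$, whereas $\sum d_j^2/\sum d_j\ge1.064$. For $\rho=0.95$, we have $d_1\le0.05$.

**Nested models.** Let $p=1$, and let $\mathrm{RSS}_r$ be the residual sum of squares for the intercept and the first $r$ regressors. Let $\hat r$ minimize $\lambda\,\mathrm{RSS}_r/S+2r$ over $0\le r\le k$. Take $z_j$ to be the Gram–Schmidt coordinates, and form the nonincreasing isotonic regression of $t_1,\dots,t_k$. On each block $\mathcal J$ of constancy, its value is the mean $F_{\mathcal J}$ of the $t_j$. The UMVU estimator of the prediction error after selection is
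$$\mathrm{RSS}_{\hat r}+2S\Big\{\hat r+1+\sum_{\mathcal J\subset\{\hat r+1,\dots,k\}}(\#\mathcal J+\nu)\Big(\frac{\lambda F_{\mathcal J}}2\Big)^{\nu/2}\Big\}.$$
To see this, note that, almost surely, $j\in\mathcal J$ is retained exactly when $W<w=\lambda WF_{\mathcal J}/2$. This $w$ is a locally Lipschitz function of $Z$ alone. Now apply Lemma 2 of Appendix A.5 with $\pi_j=z_j^2/\sum_{i\in\mathcal J}z_i^2$.

## A. Appendix

Write $\Omega=\Sigma^{-1}$ and $e_j=z_j-\zeta_j$. The density $f$ of $(z_0,Z,W)$ is proportional to
$$(\det W)^{m/2}\exp\Big\{-\tfrac12\mathrm{tr}\,\Omega\Big(W+\sum_{j=0}^kz_jz_j'\Big)+\sum_{j=0}^k\zeta_j'\Omega z_j\Big\}.$$
The natural statistic of this full exponential family is a one-to-one function of $(z_0,Z,W)$. The uniqueness theorem for Laplace transforms therefore gives the following fact.

**(U)** If the integrals of $f$ against two signed measures converge absolutely and agree on an open set of parameter values, then the measures coincide.

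For the predictor (7), the residual matrix is $\hat W=W+\sum_j\hat s_j^2z_jz_j'$. Expanding (2) gives
$$P=E[\hat W]+2(k+1)\Sigma-C-C',\qquad C=E\Big[\sum_{j=1}^k\hat s_je_jz_j'\Big].\tag{10}$$

### A.1. Proof of Theorem 1

Put $w_j=\dot s_j/\sum_i\dot s_i$ and $\phi_j=s_jw_j\in[0,1]$. Then
$$\dot G=2\Big(\sum_i\dot s_i\Big)\Big(\lambda\sum_jt_j\phi_j-p\Big),\qquad \frac{\theta\dot\phi_j}{\phi_j}=3(1-s_j)-2\sum_iw_i(1-s_i).\tag{11}$$
The last expression is smallest for $j=1$.

We have $(1-s_i)/(1-s_1)\le d_i/d_1$, with strict inequality if $d_i>d_1$. Moreover, $w_i/d_i$ is a decreasing function of $d_i$. Chebyshev's sum inequality thus gives
$$\sum_iw_i\frac{1-s_i}{1-s_1}\le\frac1{d_1}\sum_iw_id_i\le\frac{\sum_id_i^2}{d_1\sum_id_i}.$$
The first inequality is strict unless all $d_i$ are equal, in which case the left side is 1. As $\theta\to\infty$, the left side tends to the right side. Hence (3) implies $\dot\phi_j>0$ on $(0,\infty)$ for all $j$. If (3) fails, then $\dot\phi_1(\theta_0)<0$ for some finite $\theta_0>0$.

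Suppose that (3) holds. Since $\phi_j(0)=0$, the derivative $\dot G$ starts negative and changes sign at most once. The minimizer is therefore unique, and compactness of $[0,\infty]$ makes it continuous in $t$. It is finite exactly on the half-space $\lambda\sum_jt_j\phi_j(\infty)>p$. There it is smooth, by the implicit function theorem.

Suppose that (3) fails. If $\theta_0$ is a minimizer, then
$$\lambda\sum_jt_j\phi_j(\theta_0)=p,\qquad \sum_jt_j\dot\phi_j(\theta_0)\ge0.$$
For small $\delta$, these conditions are incompatible when $t_2,\dots,t_k<\delta$. Take also $\lambda k\delta<p$. Then $\hat\theta=\infty$ for $t_1<\delta$, by (11). On the other hand, $G(\hat\theta)\le G(0)=0$ gives
$$\lambda\sum_jt_j\hat s_j^2\le2pk,\tag{12}$$
so $\hat\theta\to0$ as $t_1\to\infty$. The monotone function $t_1\mapsto\hat\theta$ omits the value $\theta_0$, and hence has a jump. ∎

### A.2. Proof of Theorem 2

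We integrate by parts along two families of lines.

First, write $z_j=r\omega$ with $|\omega|=1$, and hold all other variables fixed. By Lemma 1, $\hat s_j$ is nonincreasing in $r$. Let $\alpha_j$ be the nonnegative measure obtained by integrating $r^p(-d_r\hat s_j)$ over $\omega$ and the other variables. We have $\partial_r(r^pf)=r^{p-1}(p-z_j'\Omega e_j)f$, and $r^pf$ vanishes at both ends of the ray. Therefore
$$E[\hat s_j(p-z_j'\Omega e_j)]=\int f\,d\alpha_j.\tag{13}$$

Second, fix $(z_0,Z)$ and consider the lines $\tau\mapsto W+\tau z_jz_j'$ within the positive definite cone. Along them,
$$\partial_\tau t_i=-(z_i'S^{-1}z_j)^2/\nu\le0,\qquad \partial_\tau f=\tfrac12(c_Mt_j-z_j'\Omega z_j)f .$$
Thus $\hat s_j^2$ is nondecreasing in $\tau$. Since $m\ge1$, the density vanishes at both ends of each line. Integrating $d_\tau\hat s_j^2$ over the lines, with the transversal Lebesgue measure, gives a nonnegative measure $\beta_j$ such that
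$$E[\hat s_j^2(z_j'\Omega z_j-c_Mt_j)]=2\int f\,d\beta_j.$$

The measures $\alpha=\sum_j\alpha_j$ and $\beta=\sum_j\beta_j$ do not depend on the parameters. From (10),
$$\mathrm{PMSE}=E\big[\mathrm{tr}(W_{\hat\theta}\Omega)+2p\{\mathrm{tr}(M_{\hat\theta}^{-1}M_0)+1\}\big]+2\int f\,d\alpha,\tag{14}$$
$$\mathrm{PMSE}=E[GC_p(\hat\theta,c_M)]+p(p+3)+2\int f\,d(\alpha+\beta).\tag{15}$$

By monotonicity, $\partial\hat s_j/\partial t_j$ exists almost everywhere. It is zero where $\hat\theta=\infty$, since $\hat s_j$ attains its maximum there. Where $\hat\theta<\infty$, differentiating $\dot G(\hat\theta)=0$ shows that $\ddot G(\hat\theta)\ne0$ and
$$\partial\hat\theta/\partial t_j=-2\lambda s_j\dot s_j/\ddot G.\tag{16}$$
The absolutely continuous part of $\alpha$ therefore has density
$$-2\sum_jt_j\frac{\partial\hat s_j}{\partial t_j}=\frac{4\lambda}{\ddot G}\sum_jt_js_j\dot s_j^2=2B(\hat\theta).$$
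Writing $\alpha^{\rm s}$ for the singular part, we obtain
$$\mathrm{PMSE}-N=2\int f\,d\alpha^{\rm s}.\tag{17}$$

Suppose that (3) holds. By Appendix A.1, on each of the lines above $\hat s_j$ is monotone and continuous, and it is smooth except at one point at most. Hence $\alpha$ and $\beta$ are absolutely continuous. By (16), $\beta$ has density
$$\frac{4\lambda}{\nu\ddot G}\sum_{i,j}s_i\dot s_is_j\dot s_j(z_i'S^{-1}z_j)^2=2B_1(\hat\theta).$$
Statement 1 follows from (15) and (17).

Suppose that (3) fails. By Theorem 1, $\hat s_1$ jumps on a set of rays of positive measure. The jump points form a Lebesgue null set, so $\alpha^{\rm s}\neq0$ and $\mathrm{PMSE}>N$. If an unbiased estimator existed, we could take it to be a function of the sufficient statistic. Then (15) and (U) would make $\alpha+\beta$ absolutely continuous. This is impossible because $\beta\ge0$, and statement 2 follows.

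For statement 3, let $f$ be the density of $(z_0,Z)$, which is now sufficient, and put $t_j=z_j'\Omega z_j$. Theorem 1 and (14) remain valid, and the quantity inside the expectation in (14) is now a statistic. An unbiased estimator of the PMSE would again make $\alpha$ absolutely continuous. An unbiased estimator $\hat P$ of $P$ would yield one, namely $\mathrm{tr}(\hat P\Omega)$. ∎

### A.3. Proof of Theorem 3

Let $k\ge9$ and $c=p/\lambda$. Take $\zeta_2=\dots=\zeta_k=0$, and let $\zeta_1$ have a fixed direction and length $\rho$. Let $\tau=\tau(t_2,\dots,t_k)$ be the supremum of the $t_1$ for which $\hat\theta>1$, with $\tau=0$ if there is none.

For $1/2\le\theta\le2$, we have $s_1\ge1/3$ and $\dot s_1\ge1/9\ge\sum_{i\ge2}\dot s_i$, so $\phi_1\ge1/6$. By (11), no minimizer lies in this interval when $t_1>6c$. Hence, if $\tau>6c$, then $\hat s_1$ jumps by at least $1/3$ at $t_1=\tau$.

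Put $A=\{\tau>6c,\ t_1<\tau\}$. Applying (13) with $1_A$ in place of $\hat s_1$, and using (17), we find
$$\mathrm{PMSE}-N\ge\tfrac23E[1_A(p-z_1'e_1)]\ge\tfrac23\{-\rho\,\partial_\rho\Pr(A)-p\}.\tag{18}$$
Here we used $E[1_A\zeta_1'e_1]=\rho\,\partial_\rho\Pr(A)$.

As $k\to\infty$, we have $S\to I_p$ and $\sum_{j\ge2}t_j/k\to p$ in probability. Put $\kappa=-\min_{0\le s\le1}(ps^2-2cs)>0$. Then
$$G/\lambda\ge t_1s_1^2-4c\quad(0\le\theta\le k),\qquad \min_{\theta\ge k}G/\lambda=t_1\{1+o(1)\}-\kappa k+o_p(k).$$
Fix $0<\delta<\kappa$. With probability tending to one, these relations give $\hat\theta>k$ at $t_1=(\kappa-\delta)k$ and $\hat\theta<1$ at $t_1=(\kappa+\delta)k$. Hence $\tau/k\to\kappa$ in probability.

It follows that $\Pr(A)\to1$ when $\rho^2=(\kappa-\delta)k$, and $\Pr(A)\to0$ when $\rho^2=(\kappa+\delta)k$. By the mean value theorem in $\log\rho$, some $\rho$ satisfies
$$-\rho\,\partial_\rho\Pr(A)\ge\frac{2-o(1)}{\log\{(\kappa+\delta)/(\kappa-\delta)\}}.$$
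Since $\delta$ is arbitrary, (18) proves the theorem. ∎

### A.4. Proof of Theorem 4

*Step 1: reduction to an inequality.* By (10), it suffices to estimate $C$. Fix a reference parameter value with covariance $\Sigma_0$. Replacing $Y$ by $Y\Sigma_0^{-1/2}$ leaves $t$ unchanged, so we may assume $\Sigma_0=I_p$. Let $E_0$ denote expectation at this value. Write $\langle A,B\rangle=\mathrm{tr}(A'B)$ and $\|\Phi\|^2=E_0|\Phi|^2$.

Take finitely many parameter values, indexed by $l$, with arbitrary means and with $\Sigma_l\prec I_p$. Their likelihood ratios $L_l$ with respect to the reference value are bounded. Let $C_l$ be the corresponding values of $C$. For arbitrary $p\times p$ matrices $A_l$, put
$$\Phi=\sum_lL_lA_l,\qquad \Psi=\sum_lL_l\Sigma_lA_l.$$
We shall find a constant $K_0$, independent of these choices, such that
$$\Big|\sum_l\langle A_l,C_l\rangle\Big|\le K_0\|\Phi\|.\tag{19}$$

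Given (19), the Riesz representation theorem provides a matrix function $H(z_0,Z,W)$ with $\|H\|\le K_0$ and $E[H]=C$ whenever $\Sigma\prec\Sigma_0$. In the original coordinates, the functions obtained from two reference values have equal means on a nonempty open set. By (U), they agree almost everywhere. Thus a single $H$ is unbiased and square integrable at every parameter value. By the Lehmann–Scheffé theorem,
$$\hat P=\hat W+2(k+1)S-H-H'$$
is UMVU.

*Step 2: smoothing.* Replace $\hat s_j(t)$ by the average of $\hat s_j(t_1e^{\varepsilon\xi_1},\dots,t_ke^{\varepsilon\xi_k})$ over independent standard normal $\xi_i$. This preserves the range and any monotonicity, and the averages converge almost everywhere as $\varepsilon\to0$. They are smooth, and with $g_{ji}=-\partial\hat s_j/\partial t_i$, each $t_ig_{ji}$ is bounded. We work with these averages. The resulting formulas (23) and (24) contain no derivatives, and pass to the limit by dominated convergence.

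Let $\mathcal D$ be the matrix of operators $\frac12(1+\delta_{ab})\partial/\partial W_{ab}$, and put $v_i=S^{-1}z_i$. Then
$$\mathcal D\hat s_j=\frac1\nu\sum_ig_{ji}v_iv_i',\qquad C=\Sigma\,E[\Gamma],\qquad \Gamma=\sum_j(\hat s_jI_p-2g_{jj}v_jz_j').\tag{20}$$
The formula for $C$ is Stein's identity in $z_j$. For fixed $\varepsilon$, the norms $|\mathcal D\hat s_j|$ and $|\Gamma|$ are bounded by constant multiples of $\mathrm{tr}\,W^{-1}$ and $(\mathrm{tr}\,W\,\mathrm{tr}\,W^{-1})^{1/2}$, respectively. Both bounds are integrable because $m\ge1$.

*Step 3: the energy identity.* We use the Stein–Haff identity (Haff, 1979),
$$E[h(W)(\Omega-mW^{-1})]=2E[\mathcal Dh(W)].\tag{21}$$
It holds for continuously differentiable $h$ such that $|\mathcal Dh|$ and $|h|(1+\mathrm{tr}\,W^{-1})$ are integrable. To verify this, integrate by parts against $(f_W-\eta)_+$, where $f_W$ is the Wishart density. This function has compact support in the cone, and we may let $\eta\to0$.

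Since $\mathcal DL_l=-\frac12(\Sigma_l^{-1}-I_p)L_l$, the matrix product $\mathcal D\Psi$ equals $(\Psi-\Phi)/2$. Let $g$ be either 1 or $\hat s_j$. At the reference value, apply the $(a,b)$ entry of (21) to $h=g\,(\Psi\Psi')_{ab}$, and sum over $a$ and $b$. We obtain
$$2E_0\langle\Psi,(\mathcal Dg)\Psi\rangle+E_0\big[g\langle\Psi,(I_p+mW^{-1})\Psi\rangle\big]=2E_0\big[g\langle\Psi,\Phi\rangle\big].\tag{22}$$
Taking $g=1$ gives $\|\Psi\|\le2\|\Phi\|$.

*Step 4: case (a).* Here $g_{ji}\ge0$, so $\mathcal D\hat s_j\succeq g_{jj}v_jv_j'/\nu$. Taking $g=\hat s_j$ in (22) yields
$$2E_0\big[g_{jj}|\Psi'v_j|^2\big]\le\nu E_0\big[\hat s_j(2\langle\Psi,\Phi\rangle-|\Psi|^2)\big]\le\nu\|\Phi\|^2 .$$
Next, $|z_j|^2\le t_j\,\mathrm{tr}\,S$. Stein's identity, applied conditionally on $S$, gives
$$2\sum_jE_0\big[g_{jj}|z_j|^2\big]\le2\sum_jE_0[g_{jj}t_j\,\mathrm{tr}\,S]=E_0\Big[\mathrm{tr}\,S\sum_j\hat s_j(p-z_j'e_j)\Big]=:J.$$
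By (20), $\sum_l\langle A_l,C_l\rangle=E_0\langle\Psi,\Gamma\rangle$. The Cauchy–Schwarz inequality now gives
$$\Big|\sum_l\langle A_l,C_l\rangle\Big|\le\big\{2k\sqrt p+\sqrt{k\nu J}\big\}\|\Phi\|.\tag{23}$$
This proves (19) in case (a).

For $\hat Y_{\hat\theta}$, inequality (12) implies $\sum_j\hat s_j^2|z_j|^2\le(2pk/\lambda)\,\mathrm{tr}\,S$. Hence
$$J\le kp^2+kp\sqrt{2/\lambda}\;E_0[(\mathrm{tr}\,S)^{3/2}].$$
Since $E_0[(\mathrm{tr}\,S)^2]\le3p^2$, we get $\|H\|^2=O(n)$, with a constant depending only on $k,p,\lambda$. Also, $E_0|W-\nu I_p|^2=\nu p(p+1)$, and the other terms of $\hat P$ have uniformly bounded second moments. This proves (8).

*Step 5: case (b).* Let $u_j$ be the $j$th column of $Z'(ZZ')^{-1}$, so that $z_i'u_j=\delta_{ij}$. By (20), $(\mathcal D\hat s_j)Wu_j=g_{jj}v_j$. Apply (21), given $Z$, to the components of $\hat s_jWu_j$. Since $\mathcal DW=\frac12(p+1)I_p$, we obtain
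$$2E[g_{jj}v_j\mid Z]=E[\hat s_j(\Omega W-\nu I_p)u_j\mid Z].$$
Consequently,
$$C=\Sigma E[\Gamma_1]-E[\Gamma_2],\qquad \Gamma_1=\sum_j\hat s_j(I_p+\nu u_jz_j'),\qquad \Gamma_2=\sum_j\hat s_jWu_jz_j'.\tag{24}$$

Let $\Pi$ be the projection onto the span of the rows of $Z$ other than $z_j$. Then
$$|u_j|^2|z_j|^2=1+|\Pi z_j|^2/|(I_p-\Pi)z_j|^2.$$
Given those rows, the numerator and denominator are independent at the reference value. The denominator is noncentral chi-squared with $p-k+1\ge3$ degrees of freedom, so its reciprocal has mean at most 1. Thus $\|\Gamma_1\|$ and $\|\Gamma_2\|$ are finite. Finally,
$$\sum_l\langle A_l,C_l\rangle=E_0\langle\Psi,\Gamma_1\rangle-E_0\langle\Phi,\Gamma_2\rangle,$$
so (19) holds with $K_0=2\|\Gamma_1\|+\|\Gamma_2\|$. ∎

### A.5. Proof of Theorem 5

Write $\Sigma=\sigma^2$.

**Lemma 2.** *Let $w=w(Z)\ge0$ be locally Lipschitz. Suppose that $z_j\,\partial w/\partial z_j=2\pi_jw$ almost everywhere, where $\pi_j=\pi_j(Z)\in[0,1]$. Then*
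$$E[e_jz_j1_{\{W<w\}}]=E\Big[S\Big\{1_{\{W<w\}}+(1+\nu\pi_j)(w/W)^{\nu/2}1_{\{W>w\}}\Big\}\Big].$$

*Proof.* Let $F$ be the distribution function of $W$, and let $f_W$ be its density. The left side equals $E[e_jz_jF(w)]$. By Stein's identity, this is $\sigma^2E[F(w)+2\pi_jwf_W(w)]$. Direct integration gives
$$E[S(w/W)^{\nu/2}1_{\{W>w\}}\mid Z]=\frac{2\sigma^2}{\nu}wf_W(w),$$
$$E[S1_{\{W<w\}}\mid Z]=\sigma^2F(w)-\frac{2\sigma^2}{\nu}wf_W(w).$$
Combining these formulas proves the lemma. ∎

Regard $q=\frac12\sum_jt_js_j^2$ as a function of $x=\sum_js_j\in[0,k]$. It is continuously differentiable, with derivative $\sum_jt_j\phi_j$. Let $\gamma_\theta(t)$ be the slope of its greatest convex minorant at $x(\theta)$. This slope is positive and homogeneous of degree one in $t$.

Minimizing $GC_p(\cdot,\ell)$ amounts to minimizing $q-x/\ell$. All minimizers are below $\theta$ if $\ell\gamma_\theta>1$, and above $\theta$ if $\ell\gamma_\theta<1$. Hence $\Lambda(\theta)=1/\gamma_\theta(t)$. Put $w_\theta=\lambda\nu\gamma_\theta(z_1^2,\dots,z_k^2)$. For each $\theta$, almost surely,
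$$w_\theta/W=\lambda/\Lambda(\theta),\qquad \hat\theta<\theta\iff W<w_\theta,\qquad \hat\theta>\theta\iff W>w_\theta.\tag{25}$$

We next differentiate $\gamma_\theta$. For $a\le\theta\le b$, let $c(a,b)$ be the vector with components
$$c_j(a,b)=\frac{s_j^2(b)-s_j^2(a)}{2\sum_i\{s_i(b)-s_i(a)\}},\qquad c_j(\theta,\theta)=\phi_j(\theta).$$
It is continuous and bounded, and $c(a,b)\cdot t$ is the slope of the corresponding chord of $q$. Call $(a,b)$ a supporting pair if $a\le\theta\le b$ and both points minimize $q-\gamma_\theta x$. Such a pair exists, and it satisfies
$$c(a^*,b)\cdot t\le\gamma_\theta(t)\le c(a,b^*)\cdot t\qquad(a^*\le\theta\le b^*).$$
If $(\tilde a,\tilde b)$ is a supporting pair for $\tilde t$, it follows that
$$c(a,\tilde b)\cdot(\tilde t-t)\le\gamma_\theta(\tilde t)-\gamma_\theta(t)\le c(\tilde a,b)\cdot(\tilde t-t).$$
Thus $\gamma_\theta$ is Lipschitz. If the supporting pair for $t$ is unique, compactness gives $(\tilde a,\tilde b)\to(a,b)$ as $\tilde t\to t$. The gradient of $\gamma_\theta$ at $t$ is then $c(a,b)$.

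We claim that, for almost every $t$, no penalty parameter yields three minimizers. If $d_1=d_k$, this follows from Theorem 1. Otherwise $s_k\dot s_k/(s_1\dot s_1)$ is strictly increasing, so any three points of the curve $(s_1^2,\dots,s_k^2)$ are affinely independent. Three minimizers at the penalty parameter $\ell$ then give a superdifferential of dimension at least two, at the point $\ell t$, for the concave function
$$y\mapsto\min_\theta\sum_j(y_js_j^2-2s_j).$$
By Anderson and Klee (1952), for a finite concave function on $\mathbb R^k$, the set of such points has $\sigma$-finite $(k-2)$-dimensional Hausdorff measure. The cone it generates is therefore Lebesgue null, which proves the claim.

For $t$ outside this cone, the supporting pair is unique unless $\theta$ is one of the countably many endpoints of jumps of the path. By Fubini's theorem, for almost every $\theta$ we have
$$z_j\frac{\partial w_\theta}{\partial z_j}=2\,\frac{t_jc_j(a,b)}{c(a,b)\cdot t}\,w_\theta=2\pi_j(\theta)w_\theta\quad\text{almost everywhere}.$$
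Note that $\pi_j(\theta)$ does not depend on $W$.

Finally,
$$1-\hat s_j=\int_0^\infty1_{\{\hat\theta<\theta\}}\dot s_j(\theta)\,d\theta,$$
and (10) reads $P=E[W_{\hat\theta}]+2\sigma^2+2\sum_jE[(1-\hat s_j)e_jz_j]$. Apply Lemma 2 to $w_\theta$, use (25), and integrate against $\dot s_j(\theta)\,d\theta$. This shows that (9) is unbiased. It is a function of the complete sufficient statistic, and it is bounded by $W_{\hat\theta}$ plus a constant multiple of $S$. Hence it has finite variance and is UMVU. ∎
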